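\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Mc}{M_{\rm cut}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{\LARGE \bf The Partition Bound for Network-Invariant Modes of Depth $k$\\ Is Generically Tight Within a Sharp Factor of $2-1/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue and Roy showed that a network of identical linear subsystems with a network-invariant mode is controllable only if every group of subsystems with few entry points contains enough actuators. We determine how far this condition is from sufficient. A controllable subsystem with such a mode has a depth $k$, at most its number of input channels, and the condition holds with $k$ in place of that number. We prove that if $M$ actuation locations among $N$ subsystems satisfy it, then adding at most $(N-M)/k$ locations makes the network controllable for almost all weights. The weights on the given graph may be unconstrained, diffusive with zero row sums, or symmetric with a free diagonal. Hence the least number of actuation locations is at most $2-1/k$ times the partition bound, on every graph. For each $k\ge2$, complete bipartite graphs require this factor, whatever their weights. When no location may be added, the loss is instead logarithmic in $N$, and we find its exact worst case.
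\end{abstract}

\section{Introduction}

A network of identical multi-input multi-output subsystems can be uncontrollable even though both the subsystem and the interconnection are controllable \cite{wang,hao}. For couplings that act through the subsystem inputs, Xue and Roy \cite{xr} traced this failure to \emph{network-invariant modes}, eigenvalues that no choice of coupling weights can move. They showed, for diagonalizable network matrices, that such a mode forces actuation at $N/m$ or more of the $N$ subsystems, where $m$ is the number of input channels of each. Their Theorem~1 localizes the count: a group of subsystems can be at most $m$ times as large as the set of its members that are actuated or are influenced from outside. We call this the \emph{partition condition}. The least number of actuation locations that can satisfy it is the \emph{partition bound}.

The partition condition detects bottlenecks, but it takes no account of the distance from an actuator or of cancellations among signals. Much stronger lower bounds might therefore be expected. This note shows that there is less than a factor of two to be gained, once $m$ is replaced by an integer $k\le m$ that we call the depth of the subsystem. For a controllable subsystem with a network-invariant mode, and for the three classes of weights defined in Section~II, we prove the following.
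\begin{enumerate}
\item Any $M$ locations that satisfy the partition condition can be supplemented, in polynomial time, by at most $(N-M)/k$ others so that the network is controllable for almost all weights. Thus $2-1/k$ times the partition bound always suffices (Theorem~\ref{th:main}).
\item For every $k\ge2$, both estimates are attained by arbitrarily large complete bipartite graphs (Theorem~\ref{th:sharp}).
\item If the locations are fixed, no constant $q\ge2$ in place of $k$ makes the condition sufficient for all $N$. We determine exactly the triples $(N,q,k)$ for which it is sufficient (Theorem~\ref{th:fixed}).
\end{enumerate}

Several later studies bear on the question. Trumpf and Trentelman \cite{tt} related the controllability of a homogeneous network to the controllability index of its interconnection. Lemma~\ref{lem:index} below is a version of that reduction, and is not claimed as new. Zhang, Xia and Zhai \cite{zxz} proved that input reachability characterizes generic controllability of diffusive networks when there is no network-invariant mode. Han, Cheng and Zhang \cite{hcz} recently found the least number of inputs that gives a generic controllability index of at most $k$, when an input may act on many nodes. When each input acts on one node, as it does here, they proved the problem NP-hard for every fixed $k\ge3$, even with self-loops at all nodes. We know of no earlier converse to the partition bound within an absolute constant factor.

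The established way to guarantee index $k$ is to divide the graph into separately actuated pieces with at most $k$ vertices each \cite{pequito}. Example~\ref{ex:trees} shows that no such division can give Theorem~\ref{th:main}. Our construction lets several actuators share a part of the graph, and the main technical step is a rank formula for the resulting networks. For fixed locations, the logarithmic order in Theorem~\ref{th:fixed} is also familiar from the confluent-flow theory of Chen et al.\ \cite{chen}; the contribution there is the exact threshold.

Section~II gives the model. Section~III restates controllability as a rank condition and the partition condition as a routing condition. Section~IV proves the three theorems.

\section{Model}

We use the model of \cite{xr},
\begin{equation}\label{full}
\dot{\bf x}=(I_N\otimes A+G\otimes BC){\bf x}+(S\otimes B){\bf u}.
\end{equation}
The subsystem is specified by $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{m\times n}$. The network matrix is $G=[g_{ij}]\in\R^{N\times N}$. The columns of $S$ are the unit vectors $e_v$ for $v$ in a set $\cS\subseteq V=\{1,\dots,N\}$ of actuation locations.

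Let $\Gamma$ be a loopless digraph on $V$. We say that $G$ \emph{conforms} to $\Gamma$ if $g_{ij}=0$ whenever $i\ne j$ and $j\to i$ is not an edge. Three classes of weights are considered:
\begin{itemize}
\item \emph{unconstrained}: all conforming matrices;
\item \emph{diffusive}: conforming matrices with nonnegative off-diagonal entries and zero row sums;
\item \emph{symmetric}: conforming symmetric matrices with arbitrary diagonal, when $\Gamma$ is undirected (that is, its edges come in opposite pairs).
\end{itemize}
A lower bound on the rank of a matrix that depends polynomially on $G$ holds for almost all members of a class as soon as it holds for one. In particular, this is true of controllability. For a fixed subsystem, graph and class, let $M^*$ be the least size of a set $\cS$ for which \eqref{full} is controllable for some, and hence almost every, $G$ in the class.

A number $\mu$ is a \emph{network-invariant mode} if it is an eigenvalue of $A+\lambda BC$ for all complex $\lambda$. Equivalently, some nonzero polynomial row vector $w(\lambda)$ satisfies
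\begin{equation}\label{modal}
w(\lambda)(A+\lambda BC)=\mu\,w(\lambda)
\end{equation}
identically. \emph{Throughout, we assume that $(A,B)$ is controllable and that a network-invariant mode exists.} By the Popov--Belevitch--Hautus (PBH) test, $w(\lambda)B$ is then not identically zero.

\begin{definition}
The \emph{depth} of the subsystem is $k=1+\min\deg\,(w(\lambda)B)$, where the minimum is over all $\mu$ and all nonzero polynomial solutions of \eqref{modal}.
\end{definition}

\begin{example}
Let $A$ be the shift matrix, with $Ae_j=e_{j+1}$ and $Ae_n=0$. Take $n=m=k$, $B=I$ and $C=-\mathrm{diag}(1,\dots,1,0)$. The only network-invariant mode is $0$, and the solutions of \eqref{modal} are the multiples of $(1,\lambda,\dots,\lambda^{k-1})$. The depth is therefore $k=m$.

Every depth also occurs for an observable subsystem. Take $n=k+2$, let $B$ be the identity with column $k+1$ deleted, and let $C=-B^T$. The solutions are the multiples of $(1,\lambda,\dots,\lambda^k,0)$, and the depth is again $k$.
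\end{example}

For $T\subseteq V$, let $\partial T$ be the set of vertices of $T$ that belong to $\cS$ or have an incoming edge from outside $T$.

\begin{definition}
For an integer $q\ge1$, the set $\cS$ is \emph{$q$-admissible} if
\begin{equation}\label{cut}
|T|\le q\,|\partial T|\quad\text{for all }T\subseteq V.
\end{equation}
The \emph{partition bound} $\Mc$ is the least size of a $k$-admissible set.
\end{definition}

With $q=m$, \eqref{cut} is exactly the condition of \cite[Theorem~1]{xr}. The choice $T=V$ gives $N\le q|\cS|$.

\section{Rank and Routing Conditions}

For $Y\subseteq V$ and $j\ge0$, write
\[
R_j(Y)=\mathrm{span}\{G^ie_v: v\in Y,\ 0\le i<j\},
\]
and abbreviate $R_j(\{v\})$ to $R_j(v)$. This space is unchanged when $G$ is replaced by $\alpha G+\beta I$ with $\alpha\ne0$. It is also unchanged when the rows of $G$ indexed by $Y$ are altered, since that is a state feedback. Its dimension is unchanged by a diagonal similarity of $G$.

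The first lemma shows that the subsystem matters only through its depth (compare \cite{tt}).

\begin{lemma}\label{lem:index}
For any real $G$, the network \eqref{full} is controllable if and only if $R_k(\cS)=\R^N$. Moreover, $k\le m$.
\end{lemma}

\begin{IEEEproof}
By the PBH test, \eqref{full} is uncontrollable exactly when there are $\mu$ and a nonzero $X\in\mathbb{C}^{N\times n}$ with
\begin{equation}\label{pbh}
X(\mu I-A)=G^TXBC,\qquad S^TXB=0.
\end{equation}
If $(G,S)$ is uncontrollable, take $y\neq0$ with $y^TG=\lambda y^T$ and $y^TS=0$, and a left eigenvector $w$ of $A+\lambda BC$. Then $X=yw$ solves \eqref{pbh}, and both sides of the equivalence fail.

Let $(G,S)$ be controllable. Solvability of \eqref{pbh} is unaffected by feedback $G\mapsto G+SF$ and by changes of state and input basis in $(G,S)$. We may thus put $(G,S)$ in Brunovsk\'y form \cite{brun}. This is a direct sum of chains $e_1\mapsto\dots\mapsto e_\kappa\mapsto0$, each with input $e_1$, and $R_k(\cS)=\R^N$ exactly when all chains have $\kappa\le k$. On one chain, the rows $x_j$ of $X$ must satisfy
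\[
x_1B=0,\qquad x_j(\mu I-A)=x_{j+1}BC,\qquad x_{\kappa+1}=0.
\]
Setting $w(\lambda)=\sum_jx_j\lambda^{\kappa-j}$ identifies these solutions with the solutions of \eqref{modal} that have $\deg w\le\kappa-1$ and $\deg(wB)\le\kappa-2$. The second bound implies the first. Otherwise the leading coefficient $w_d$, with $d\ge\kappa$, would satisfy $w_dB=0$ and $w_d(\mu I-A)=w_{d-1}BC=0$, contradicting controllability of $(A,B)$. Hence a chain carries a nonzero solution exactly when $\kappa>k$.

Finally, take a directed path on $k$ vertices with unit edge weights and distinct diagonal entries, actuated at its first vertex. The network is controllable and has $m$ inputs. Since $G$ is diagonalizable, a network-invariant mode has geometric multiplicity at least $k$. Thus $k\le m$.
\end{IEEEproof}

A \emph{$q$-routing} consists of a directed path $\pi_v$ from $\cS$ to $v$ for every $v\in V$, such that no vertex lies on more than $q$ of the paths. A path may be a single vertex. Here and below we use the standard flow, matching and Menger theorems \cite{schrijver}.

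\begin{lemma}\label{lem:route}
(a) If $R_k(\cS)=\R^N$ for some conforming $G$, then $\cS$ is $k$-admissible.

(b) The set $\cS$ is $q$-admissible if and only if a $q$-routing exists. The routing can then be chosen so that its edges form an acyclic digraph with no edge entering $\cS$.
\end{lemma}

\begin{IEEEproof}
(a) For any vector $x$, the restriction $(Gx)|_T$ differs from $G_{TT}\,x|_T$ by a vector supported on $\partial T$. By induction, the restriction of $R_k(\cS)$ to $T$ lies in the span of the $k|\partial T|$ vectors $G_{TT}^ie_v$ with $v\in\partial T$ and $i<k$.

(b) Every path $\pi_v$ with $v\in T$ meets $\partial T$, so a routing gives \eqref{cut}. Conversely, give each vertex capacity $q$ and each edge infinite capacity. Join a source to $\cS$ with infinite capacity, and join each vertex to a sink with capacity one. Consider a finite cut whose set of cut vertices is $X$. Let $T$ be the complement in $V$ of the set reachable from $\cS\setminus X$ in $\Gamma-X$. Then $\partial T\subseteq X$, so the cut has capacity at least $q|X|+N-|T|\ge N$. An integral flow of value $N$ therefore exists. Choose one with the least total flow on the edges of $\Gamma$. It has no directed cycle and uses no edge of $\Gamma$ entering $\cS$. Its path decomposition is the required routing.
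\end{IEEEproof}

Together, the two lemmas give $M^*\ge\Mc$. They also recover \cite[Theorem~1]{xr} without a diagonalizability assumption.

\section{The Gap in the Partition Condition}

We now turn to the converse. The plan is to choose the additional actuators greedily, to thin the graph to an oriented forest, and to compute the rank on that forest. The rank computation comes first.

\subsection{A Rank Formula for Oriented Forests}

Let $\cP_d$ be the space of real polynomials of degree less than $d$. We need the following form of the classical Wronskian argument.

\begin{lemma}\label{lem:wronski}
Let $W,W'$ be subspaces of $\cP_d$, with $\cP_d=W\oplus\cP_\sigma$. There are real $\alpha\ne0$ and $\beta$ such that $W^{\alpha,\beta}=\{f\in\cP_d: f(\alpha s+\beta)\in W\}$ satisfies
\[
\mathrm{codim}(W'\cap W^{\alpha,\beta})=\min\{d,\ \mathrm{codim}\,W'+\sigma\}.
\]
\end{lemma}

\begin{IEEEproof}
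In terms of the coefficients $f_i$, the space $W$ is given by $\sigma$ equations $f_l+\sum_{i\ge\sigma}\gamma_{li}f_i=0$, for $0\le l<\sigma$. The coefficients of $f(\alpha s+\beta)$ are $\alpha^if^{(i)}(\beta)/i!$. After division by $\alpha^l$, the $l$th equation of $W^{\alpha,\beta}$ thus tends to $f^{(l)}(\beta)/l!=0$ as $\alpha\to0$.

Choose $r=\min\{\sigma,\dim W'\}$ independent polynomials in $W'$, and a point $\beta$ at which their Wronskian is nonzero. The limiting equations have rank $r$ on $W'$, which is the largest possible. The rank is therefore also $r$ for small $\alpha\ne0$.
\end{IEEEproof}

Let $\Phi$ be an \emph{oriented forest} on $V$, that is, an undirected forest with one direction assigned to each edge. A vertex may have several incoming edges. Let $Z$ be a set of vertices that have no incoming edges. Order the vertices as $v_1,\dots,v_N$ so that every edge leads from a later vertex to an earlier one, and put $V_i=\{v_1,\dots,v_i\}$ and $Z_i=Z\cap V_i$.

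Write $D(Y)$ for the set of vertices reachable from $Y$, including $Y$ itself. Call $T$ \emph{closed} if $D(T)=T$, and let $\spn{T}=\mathrm{span}\{e_v:v\in T\}$. For $Y\subseteq Z$ and $T\subseteq V$, define
\[
\tau(Y,T)=\min_{Y'\subseteq Y}\big(|T\cup D(Y')|+k\,|Y\setminus Y'|\big).
\]
Since $R_k(Y')\subseteq\spn{D(Y')}$, this is an upper bound on $\dim(\spn{T}+R_k(Y))$ for every $G$ conforming to $\Phi$. For $u\in Z\setminus Y$, the definition gives
\begin{equation}\label{rec}
\tau(Y\cup\{u\},T)=\min\{\tau(Y,T)+k,\ \tau(Y,T\cup D(u))\}.
\end{equation}

The next lemma says that the upper bound is attained, provided that no unactuated vertex adds $k$ or more dimensions to those supplied by the earlier actuators.

\begin{lemma}\label{lem:forest}
Suppose that
\begin{equation}\label{light}
\tau(Z_i,D(v_i))\le\tau(Z_i,\emptyset)+k-1\quad\text{whenever }v_i\notin Z.
\end{equation}
Then $\dim R_k(Z)=\tau(Z,\emptyset)$ for almost all $G$ conforming to $\Phi$.
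\end{lemma}

\begin{IEEEproof}
We prove by induction on $i$ that, for almost all $G$,
\begin{align}
&\dim(\spn{T}+R_k(Z_i))=\tau(Z_i,T),\label{one}\\
&\dim(\spn{T}+R_k(Z_i)+R_j(w))\nonumber\\
&\qquad=\min\{\tau(Z_i,T)+j,\ \tau(Z_i,T\cup D(w))\},\label{two}
\end{align}
for all closed $T\subseteq V_i$, all $w\in V_i\setminus Z$ and all $0\le j\le k$. The lemma is \eqref{one} with $i=N$ and $T=\emptyset$. The left sides never exceed the right sides, and there are finitely many instances. It is therefore enough to find, for each instance separately, one $G$ that attains equality. The case $i=0$ is trivial.

\emph{Step 1: preparation.} Put $u=v_i$ and $Y=Z_{i-1}$. Fix $G$ with nonzero edge weights for which all instances at earlier stages hold. Let $c=v_l\notin Z$ with $l<i$. At stage $l$, use \eqref{two} with $T=\emptyset$, $w=c$ and $j=k-1$, and use \eqref{one} with $T=D(c)$. By \eqref{light}, the space $R_k(Z_l)+R_{k-1}(c)$ has the same dimension as the space $R_k(Z_l)+\spn{D(c)}$ that contains it. Hence
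\begin{equation}\label{span}
\spn{D(c)}\subseteq R_k(Y)+R_{k-1}(c)\quad\text{for all }c\in V_{i-1}\setminus Z.
\end{equation}

Suppose that $u\in T$. Then $R_k(u)\subseteq\spn{T}$, and \eqref{rec} shows that $Z_i$ may be replaced by $Y$ on both sides of \eqref{one} and \eqref{two}. Removing $u$ from $T$ lowers both sides of \eqref{one} by one, and likewise for \eqref{two} when $w\ne u$. When $w=u$, \eqref{two} reduces to \eqref{one}. These instances thus follow from the induction hypothesis. From now on, let $T\subseteq V_{i-1}$.

\emph{Step 2: the effect of an input at $u$.} Let $U_0=\spn{T}+R_k(Y)$, and consider two situations:
\begin{itemize}
\item[(i)] $U=U_0$ and $1\le t\le k$;
\item[(ii)] $U=U_0+R_j(w)$ with $w\in V_{i-1}\setminus Z$, and $t=k$.
\end{itemize}
In each, we show that $G$ can be modified, without changing $U$, so that
\begin{equation}\label{key}
\dim(U+R_t(u))=\min\{\dim U+t,\ \dim(U+\spn{D(u)})\}.
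\end{equation}

Let $c_1,\dots,c_p$ be the out-neighbors of $u$. None is in $Z$. Because $\Phi$ is a forest, they lie in distinct connected components $K_1,\dots,K_p$ of the forest induced on $V_{i-1}$. Every component $K$ of that forest is closed, and $U$ is spanned by vectors supported in single components. So $U$ is the direct sum of the spaces $U\cap\spn{K}$. Define
\begin{align*}
W_r&=\{f\in\cP_{t-1}: f(G)e_{c_r}\in U\},\\
\rho_r&=\dim(U+\spn{D(c_r)})-\dim U.
\end{align*}
With $b=\sum_rg_{c_ru}e_{c_r}$, the space $R_t(u)$ is spanned by $e_u$ and the vectors $f(G)b$ for $f\in\cP_{t-1}$. Also, $f(G)b\in U$ exactly when $f$ lies in every $W_r$. Therefore
\begin{align*}
\dim(U+R_t(u))&=\dim U+1+\mathrm{codim}\textstyle\bigcap_rW_r,\\
\dim(U+\spn{D(u)})&=\dim U+1+\textstyle\sum_r\rho_r.
\end{align*}
We must arrange that the codimension equals $\min\{t-1,\sum_r\rho_r\}$.

Call $r$ \emph{exceptional} if we are in situation (ii) and $w\in K_r$. At most one index is exceptional. For it, $t=k$ and \eqref{span} give $\mathrm{codim}\,W_r=\rho_r$.

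For every other $r$ we have $U\cap\spn{K_r}=U_0\cap\spn{K_r}$. By \eqref{one} and \eqref{two} at stage $i-1$, the map $f\mapsto f(G)e_{c_r}\bmod U$ has rank $\min\{d,\rho_r\}$ on $\cP_d$, for each $d\le k$. Consequently
\[
\cP_{t-1}=W_r\oplus\cP_{\sigma_r},\qquad \sigma_r=\min\{t-1,\rho_r\}.
\]
Replace the principal block $G_{K_r}$ by $\alpha_rG_{K_r}+\beta_rI$, with $\alpha_r\neq0$. The matrix still conforms to $\Phi$. No space $R_d(v)$ with $v\in V_{i-1}$ changes, so neither does $U$. The space $W_r$ becomes $W_r^{\alpha_r,\beta_r}$, and the other spaces $W_{r'}$ stay the same.

Start with the exceptional $W_r$, or with $\cP_{t-1}$ if there is none. Intersect it with the remaining spaces one at a time, choosing each pair $(\alpha_r,\beta_r)$ by Lemma~\ref{lem:wronski}. The final codimension is $\min\{t-1,\sum_r\rho_r\}$, which proves \eqref{key}.

\emph{Step 3: completing the induction.} If $u\notin Z$, the only new instances are those of \eqref{two} with $w=u$. The case $j=0$ is \eqref{one}, and the others are \eqref{key} in situation (i) with $t=j$.

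If $u\in Z$, take $t=k$. Situation (i) and \eqref{rec} give \eqref{one}. In situation (ii), the induction hypothesis and Step~1 show that the right side of \eqref{key} is the least of the four numbers
\begin{gather*}
\tau(Y,T)+j+k,\qquad \tau(Y,T\cup D(u))+j,\\
\tau(Y,T\cup D(w))+k,\qquad \tau(Y,T\cup D(w)\cup D(u)).
\end{gather*}
Applying \eqref{rec} to each line gives \eqref{two}.
\end{IEEEproof}

\subsection{The Number of Actuation Locations}

We can now prove the converse to the partition bound.

\begin{theorem}\label{th:main}
Let the subsystem have depth $k$, and let $\cS$ be a $k$-admissible set of $M$ vertices of $\Gamma$. There is a set $\cE\subseteq V\setminus\cS$ with
\[
|\cE|\le\frac{N-M}{k}
\]
such that the network actuated at $\cS\cup\cE$ is controllable for almost all unconstrained weights, for almost all diffusive weights and, if $\Gamma$ is undirected, for almost all symmetric weights. The set $\cE$ can be computed from $\Gamma$, $\cS$ and $k$ in polynomial time. In each class,
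\begin{equation}\label{main}
\Mc\le M^*\le\Mc+\frac{N-\Mc}{k}\le\Big(2-\frac1k\Big)\Mc.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: choosing $\cE$.} Take a $k$-routing as in Lemma~\ref{lem:route}(b), and discard the edges that it does not use. Order the vertices so that edges lead from later vertices to earlier ones and $\cS$ comes last. Let $\widehat D(Y)$ be the set reachable from $Y$ in the current graph.

Start with $\cE=\emptyset$, and scan $v_1,\dots,v_{N-M}$. If
\begin{equation}\label{test}
|\widehat D(Y\cup\{v_i\})|\ge k(|Y|+1)\quad\text{for all }Y\subseteq\cE,
\end{equation}
add $v_i$ to $\cE$ and delete its incoming edges. These deletions do not change $\widehat D(v_l)$ for $l\le i$. Each test may therefore be read in the final graph, which we call $\widehat\Gamma$.

At all times $|\widehat D(Y)|\ge k|Y|$ for every $Y\subseteq\cE$. As $\widehat D(\cE)$ is disjoint from $\cS$, we obtain $k|\cE|\le N-M$. By Hall's theorem, \eqref{test} asks whether each vertex of $\cE\cup\{v_i\}$ can be given $k$ vertices reachable from it, with no vertex given twice. This is a single maximum-flow computation.

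\emph{Step 2: distributing the vertices.} Put $Z=\cS\cup\cE$. Form a bipartite graph in which each of $k$ copies of $z\in Z$ is joined to all of $\widehat D(z)$. By Hall's theorem, some matching covers all copies of the vertices of $\cE$.

Some matching also covers $V$. To obtain it, assign $v$ to the last vertex of $Z$ on $\pi_v$. The rest of that path survives in $\widehat\Gamma$, and no $z$ receives more than $k$ vertices.

Enlarge the first matching to a maximum matching by augmenting paths. No covered vertex becomes uncovered, so the result covers both $V$ and the copies of $\cE$. If $n_z$ vertices are matched to copies of $z$, then
\begin{equation}\label{loads}
n_z=k\ \ (z\in\cE),\qquad n_z\le k\ \ (z\in\cS),\qquad\sum_{z\in Z}n_z=N.
\end{equation}

\emph{Step 3: thinning to a forest.} Put $n_v=0$ for $v\notin Z$. Send one unit from each $z$ to each vertex matched to it. This gives a nonnegative flow on $\widehat\Gamma$ with net outflow $n_v-1$ at every $v$. Among all such flows, with no capacity constraints, choose one whose support $\Phi$ is minimal. If $\Phi$ contained an undirected cycle, pushing flow around it would empty an edge. Thus $\Phi$ is an oriented forest, and none of its edges enters $Z$.

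Let $D$ and $\tau$ refer to $\Phi$. No flow leaves $D(Y)$, so
\[
|D(Y)|\ge\sum_{z\in Y}n_z\quad\text{for all }Y\subseteq Z.
\]
With \eqref{loads}, this gives $\tau(Z,\emptyset)\ge N$, and $\tau(Y,\emptyset)=k|Y|$ for all $Y\subseteq\cE$.

Now let $v_i\notin Z$. Then $Z_i\subseteq\cE$, and \eqref{test} failed for some $Y\subseteq Z_i$. Deleting edges can only shrink reachable sets, so
\begin{align*}
\tau(Z_i,D(v_i))&\le|\widehat D(Y\cup\{v_i\})|+k|Z_i\setminus Y|\\
&\le k|Z_i|+k-1.
\end{align*}
This is \eqref{light}. By Lemma~\ref{lem:forest}, $R_k(Z)=\R^N$ for almost all $G$ conforming to $\Phi$. Fix such a $G$ with positive edge weights. It also conforms to $\Gamma$, so Lemma~\ref{lem:index} settles the unconstrained class.

\emph{Step 4: the other classes.} For diffusive weights, subtract a multiple of $I$ from $G$ to make its diagonal negative, and then set the rows indexed by $Z$ to zero. Neither operation changes $R_k(Z)$. Every $v\notin Z$ has net inflow one, and so has an incoming edge in $\Phi$. Put $p_z=1$ for $z\in Z$, and define recursively
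\[
p_v=\frac{1}{|g_{vv}|}\sum_{u\to v}g_{vu}p_u>0\qquad(v\notin Z).
\]
Then $Gp=0$. The matrix $\mathrm{diag}(p)^{-1}G\,\mathrm{diag}(p)$ is diffusive and satisfies $R_k(Z)=\R^N$.

For symmetric weights, write the matrix from Step~3 as $G=\Lambda+G_0$, where $\Lambda$ is its diagonal. Since $\Phi$ is a forest, there are integers $\ell(v)$ with $\ell(v)=\ell(u)+1$ on every edge $u\to v$. With $\Delta=\mathrm{diag}(\varepsilon^{\ell(v)})$,
\[
\Delta^{-1}\big(\Lambda+\varepsilon G_0+\varepsilon G_0^T\big)\Delta=G+\varepsilon^2G_0^T.
\]
The symmetric matrix in parentheses therefore satisfies $R_k(Z)=\R^N$ for small $\varepsilon>0$.

Finally, \eqref{main} follows by taking $M=\Mc$ and using $N\le k\Mc$.
\end{IEEEproof}

For $k=1$, all the terms in \eqref{main} equal $N$. For every larger depth, the next theorem shows that the upper bounds cannot be lowered, even if all the actuators may be relocated.

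\begin{theorem}\label{th:sharp}
Let the subsystem have depth $k\ge2$, and let $M,h$ be positive integers with $kh\le(k-1)M$. Let $\Gamma$ be the undirected complete bipartite graph with sides of sizes $h$ and $M+(k-1)h$, so that $N=M+kh$. Then, in each of the three classes,
\[
\Mc=M,\qquad M^*=M+\frac{N-M}{k}.
\]
In particular, for every integer $t\ge1$, the choice $M=kt$, $h=(k-1)t$ gives $M^*=(2-1/k)\Mc$.
\end{theorem}

\begin{IEEEproof}
Call the $h$ vertices of the first side \emph{hubs}, and let $\cS$ consist of $M$ vertices of the second side. Give each hub its own $k-1$ of the remaining vertices. Route the paths to these vertices, and the path to the hub itself, through that hub. The starting points of these $kh$ paths can be distributed over $\cS$ with at most $k-1$ at each vertex. With the one-vertex paths at $\cS$, this is a $k$-routing. Hence $\Mc\le M$.

Now suppose that $R_k(Z)=\R^N$ for some set $Z$ and some conforming $G$. Let $a$ be the number of hubs in $Z$, and let $L$ be the set of vertices of the second side outside $Z$. Only hubs have edges into $L$. So, for $z\in Z$ and $j\le k-1$,
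\[
(G^je_z)|_L=\sum_{c\text{ a hub}}\ \sum_{i=0}^{j-1}(G^ie_z)_c\;G_{LL}^{\,j-1-i}G_{Lc}.
\]
A hub $c$ contributes only the vectors $G_{LL}^{\,l}G_{Lc}$ with $0\le l\le k-2$. If $c\notin Z$, the term $i=0$ vanishes, and only $l\le k-3$ occurs. These vectors must span $\R^L$, so $|L|\le(k-2)h+a$. Therefore
\[
|Z|=a+M+(k-1)h-|L|\ge M+h.
\]
By Lemma~\ref{lem:index} and Theorem~\ref{th:main},
\[
M+h\le M^*\le\Mc+\frac{N-\Mc}{k}\le M+h.
\]
The last inequality would be strict if $\Mc<M$, because $k\ge2$. Both claims follow.
\end{IEEEproof}

The forest in Theorem~\ref{th:main} allows signals from different actuators to merge. The following example shows that merging cannot be avoided.

\begin{example}\label{ex:trees}
Let $k\ge5$. Take three levels of \emph{centers}, of sizes $2k$, $2(k-2)$ and $k-2$, with all edges directed from each level to the next. Attach $k-2$ outgoing leaves to each middle center, and one outgoing leaf to every other center.

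The first level is $k$-admissible. Each of its centers can start $k-2$ paths beyond those to itself and its leaf. Each middle center receives $k$ of these paths, uses $k-1$ for itself and its leaves, and passes one on. The $2(k-2)$ paths passed on serve the last level and its leaves. Theorem~\ref{th:main} thus gives $M^*\le4k-2$.

Now partition the graph into rooted out-trees with at most $k$ vertices each. A tree with $t\ge2$ centers contains a middle center. Its centers and their leaves number at least $k-1+2(t-1)\ge k+t-1$. At least $t-1$ of these leaves must then be trees on their own. So the partition has at least as many trees as there are centers, namely $5k-6>4k-2$.
\end{example}

\subsection{Fixed Actuation Locations}

Suppose that no actuators may be added. One could hope that the partition condition becomes sufficient when $k$ is replaced by a smaller constant $q$. To decide when it does, define
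\[
r_0=N,\qquad r_{j+1}=r_j-\lceil r_j/q\rceil,
\]
and let $\delta(N,q)$ be the least $j$ with $r_j=0$. Induction gives
\[
(N+q-1)(1-1/q)^j-(q-1)\le r_j\le N(1-1/q)^j.
\]
For fixed $q\ge2$, it follows that $\delta(N,q)=\ln N/\ln\frac{q}{q-1}+O(1)$.

\begin{theorem}\label{th:fixed}
Let the subsystem have depth $k$, and let $N,q\ge1$.

(a) If $k\ge\delta(N,q)$, then every $q$-admissible set in every digraph on $N$ vertices makes the network controllable for almost all weights in each applicable class.

(b) If $k<\delta(N,q)$, then some undirected graph on $N$ vertices has a $q$-admissible set for which the network is uncontrollable for all conforming $G$.
\end{theorem}

\begin{IEEEproof}
(a) We build sets $\cS=Q_1\subseteq Q_2\subseteq\cdots$ with $|V\setminus Q_j|\le r_j$. The bound for $j=1$ follows from $N\le q|\cS|$. Suppose that $r=|V\setminus Q_j|>0$. By Lemma~\ref{lem:route}(b), a set meeting all paths from $\cS$ to $V\setminus Q_j$ has at least $r/q$ vertices. Menger's theorem gives $\lceil r/q\rceil$ vertex-disjoint such paths. Shorten them so that each has only its first vertex in $\cS$ and only its last vertex outside $Q_j$. Add these last vertices to form $Q_{j+1}$. The bound persists because $r-\lceil r/q\rceil$ is nondecreasing in $r$. Hence $Q_j=V$ for some $j\le k$.

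We claim that the graph induced on $Q_j$ has a diffusive matrix, symmetric if $\Gamma$ is undirected, with $R_j(\cS)=\R^{Q_j}$. Such a matrix lies in every applicable class, so the claim and Lemma~\ref{lem:index} prove (a). The case $j=1$ is clear. Assume the claim for $j$. For a matrix $G$ of this kind on $Q_j$, let $G^\circ$ be obtained by replacing the rows indexed by $\cS$ with those of the identity. Let $J$ have one row for each new vertex, with a single $1$ at the predecessor of that vertex on its path.

For almost all such $G$, the matrix $G^\circ$ is invertible and $J(G^\circ)^{-1}S$ has full row rank. To see this, extend the paths, without their last vertices, to disjoint out-trees that are rooted at $\cS$ and cover $Q_j$. Give their edges unit weight, in both directions in the symmetric case, and give the other edges weight zero. The equation $G^\circ x=Su$ then has a unique solution, which is constant on each tree. The predecessors lie in different trees, which gives full row rank. We may thus choose $G$ with these properties and with $R_j(\cS)=\R^{Q_j}$.

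Attach each new vertex to its predecessor with weight $\varepsilon$, symmetrically if required, keeping the row sums zero. After conjugation by $\mathrm{diag}(I,\varepsilon I)$ and feedback at $\cS$, the extended matrix tends to
\[
\begin{bmatrix}G^\circ&0\\J&0\end{bmatrix}\qquad\text{as }\varepsilon\to0.
\]
Let a row vector $(y_1,y_2)$ annihilate $R_{j+1}(\cS)$ for this limit. Then $y_1G^\circ+y_2J$ annihilates $R_j(\cS)=\R^{Q_j}$, so it is zero. As $y_1S=0$, we get $y_2J(G^\circ)^{-1}S=0$. Hence $y_2=0$ and $y_1=0$. Full rank persists for small $\varepsilon>0$, which proves the claim.

(b) Take layers $L_0,\dots,L_{\delta-1}$, where $\delta=\delta(N,q)$ and $|L_j|=\lceil r_j/q\rceil$. Join consecutive layers completely, and let $\cS=L_0$. Exactly $r_j\le q|L_j|$ vertices lie in or beyond $L_j$. Their paths can be distributed over $L_j$ with at most $q$ at each vertex, each vertex of $L_j$ receiving its own path. This is a $q$-routing. The last layer is at distance $\delta-1\ge k$ from $\cS$, so every vector in $R_k(\cS)$ vanishes on it. By Lemma~\ref{lem:index}, the network is uncontrollable.
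\end{IEEEproof}

For example, $\delta(N,2)=\lfloor\log_2N\rfloor+1$. So $2$-admissibility guarantees generic controllability at depth $k$ on all graphs with $N$ vertices exactly when $N<2^k$.

\subsection{Discussion}

The results have the following implications and limits.
\begin{itemize}
\item Written in terms of the depth, the two lower bounds of \cite{xr} are $N/k$ and $\Mc$. Theorem~\ref{th:main} shows that their sum is an upper bound. No lower bound that is valid for all weights in one of our classes can exceed $(2-1/k)\Mc$ on any graph.
\item These conclusions also hold under the diagonalizability hypothesis of \cite{xr} for unconstrained and symmetric weights, since almost all of the former and all of the latter are diagonalizable.
\item The partition condition predicts the number of actuators much better than it certifies a given placement. By Theorem~\ref{th:fixed}, a placement that satisfies it may leave vertices at logarithmic distance from every actuator. By Theorem~\ref{th:main}, such a placement can still be repaired by less than doubling it.
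\item The repair takes polynomial time, but we do not claim that a smallest admissible set can be found efficiently.
\item Theorem~\ref{th:main} concerns almost all weights, not a prescribed matrix. It also does not cover weights that must be symmetric and have zero row sums at the same time. The lower bound on $M^*$ in Theorem~\ref{th:sharp} and the proof of Theorem~\ref{th:fixed} do apply to that class. We leave open whether the factor $2-1/k$ suffices for it.
\end{itemize}

\end{document}
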